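\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\tg}{\widetilde g}
\newcommand{\hE}{\widehat{\E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{The Smallest Variance Attainable with Control Variates\\ and Unnormalized Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a simulation has $d$ control variates, and that its input distribution may be reweighted before every replication, with no normalizing constant supplied. We determine how accurately the mean output can be estimated from $n$ replications. The optimal asymptotic variance is $\Delta^2/n$, where $\Delta$ is the smallest mean absolute deviation of the controlled output. The lower bound holds locally at every distribution and covers all adaptive procedures. We attain it with a single procedure that needs only finite first moments. That procedure has sub-Gaussian error with the sharp constant, and it reports a confidence interval that is valid at every budget. Its main component learns nearly optimal control coefficients from a number of replications that is nearly linear in $d$ and does not depend on the distribution. Rare events, heavy tails and nearly collinear controls therefore cost nothing at that stage. The only overhead that depends on the distribution is doubly logarithmic in the scale of $\Delta$. We show that overheads of both kinds are necessary.
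\end{abstract}
\par\smallskip
\noindent\textbf{Abbreviations:} CV, control variates; LR, likelihood ratio; CVLR, control variates likelihood ratio; AU, alternating updates; LAD, least absolute deviations.

\section{Introduction}

Let $P_0$ be the ``native'' law of the input $X\in\X$ of a simulation, and let $Y:\X\to\R$ be its output. Write $\E_0$ for integration against $P_0$. We wish to estimate
\[
\theta=\E_0Y=\int Y(x)\,P_0(dx),
\]
given controls $g:\X\to\R^d$ whose mean $\gamma$ is known. Put $\tg=g-\gamma$ and $R_\beta=Y-\beta^\top\tg$. Henderson and Pasupathy \cite{HP} study the estimator
\begin{equation}
R_\beta(X)\,\frac{dP_0}{dQ}(X),\qquad X\sim Q, \tag{CVLR}
\end{equation}
and choose $\beta$ and $Q$ by alternating updates (AU-CVLR). In their experiments, the gain over the better of pure CV and pure LR is sometimes substantial and sometimes slight.

A nonparametric choice of $Q$ takes the form
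\[
Q_s(dx)=\frac{s(x)\,P_0(dx)}{\E_0s},
\]
where the weight $s$ is known and $\E_0s$ is not. The queueing experiment of \cite[\S5.1]{HP} accordingly charges one unit for each draw from $P_0$ or $Q_s$, and it spends part of the budget on a pilot and on estimating $\E_0s$. The variance of (CVLR) ignores these costs. For positive $Y$ it vanishes at $\beta=0$ and $s=Y$, where the missing constant is $\theta$ itself. Two questions therefore remain. How much can controls and changes of measure achieve together when every draw is charged? How many draws does it take to learn a design that achieves this much?

We answer both questions in the same cost model. Let $\mP$ be the set of laws on $\X$ under which $g$ has mean $\gamma$ and the functions $1,g_1,\dots,g_d,Y$ are integrable and linearly independent. A \emph{weight} is a function $s\ge0$ with $0<\E_0s<\infty$. A \emph{draw with weight $s$} is an observation whose conditional law given the past is $Q_s$. A \emph{procedure} chooses each weight, and its final output, as a measurable function of its earlier draws and of auxiliary randomness. It knows the functions $Y$ and $g$ and the vector $\gamma$, and it has no other information about $P_0\in\mP$.

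With $\|h\|=\E_0|h|$, the answer is governed by
\begin{equation}\label{eq:Delta}
\Delta=\Delta(P_0)=\min_{\beta\in\R^d}\|R_\beta-\theta\|>0. \tag{LAD}
\end{equation}
We construct an estimator from $n$ draws that satisfies, for every $P_0\in\mP$ and every $x>0$,
\begin{equation}\label{eq:headline}
\Pr\Big(|\hat\theta-\theta|>(1+\eta)\frac{x\Delta}{\sqrt n}\Big)\le2e^{-x^2/2}+\delta .
\end{equation}
For fixed $\eta$ and $\delta$, this holds once $n$ exceeds a multiple of $(d+2)\log^3(d+2)+\log(2+|\log\Delta|)$. No procedure can replace $\Delta$ by a smaller constant in a neighborhood of any $P_0$.

A stylized example shows what is at stake. Let $Y=Z+\mathbf 1_A$, where the control $Z$ is standard normal and $A$ is an independent event of small probability $p$. Pure CV has variance $p(1-p)$. Without the control, no choice of weights brings the variance constant below $\|Y-\theta\|^2\ge2/\pi$. The combination attains $\Delta^2=4p^2(1-p)^2$, so it alone has bounded relative error. A native pilot needs about $1/p$ draws to observe $A$ once, whereas our pilot needs $O(\log\log(1/p))$.

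The main difficulty is to learn $\beta$ when there are many controls. It must be found to accuracy $\eta\Delta$ in the unknown norm $\|\cdot\|$. Different combinations of the controls can live on different rare events, and cancellation can hide those events. The norm cannot be learned from any number of draws that depends only on $d$. We show that one can still split the relevant function space into an approximate $\ell_1$ direct sum, and learn the norm on a summand up to an unknown factor. The unknown factors turn out to be unnecessary for choosing $\beta$.

Our contributions are the following.
\begin{enumerate}
\item We prove that $\Delta^2$ is a local minimax lower bound for all adaptive procedures, at every $P_0\in\mP$. We also prove that a linear overhead in $d$ and a doubly logarithmic overhead in $\Delta$ are unavoidable (Theorem~\ref{thm:lower}).
\item We solve \eqref{eq:Delta} to within a factor $1+\eta$ from about $d/\eta^2$ draws, up to logarithmic factors, uniformly over $\mP$ (Theorem~\ref{thm:design}). No condition number, higher moment or starting value enters the bound.
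\item We attain the lower bound at finite budgets, with a valid confidence interval and a central limit theorem, even if $Y$ and $g$ have infinite variance (Theorem~\ref{thm:main}).
\item We quantify the behavior observed in \cite{HP}. For jointly normal outputs and controls, the best possible gain over pure CV is exactly $\pi/2$. For an event of probability $p$ without controls, estimating $\E_0s$ from a separate native sample loses a factor of order at least $p^{-1/3}$, whatever the weight.
\end{enumerate}

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:limit} compares $\Delta^2$ with familiar variances and proves the lower bounds. Section~\ref{sec:alg} develops the algorithm, and Section~\ref{sec:ill} applies the results to rare events and to the queue of \cite{HP}.

\section{Literature}\label{sec:lit}

For control variates under native sampling, see \cite{Nelson,GS}. They are combined with normalized proposals in \cite{OZ,HO,Leluc}. Joint optimization of a sampling law and a control is studied in \cite{HO,HP} and, for policy evaluation, in \cite{GM}.

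Without controls, the constant $\|Y-\theta\|^2$ is classical. It is the least asymptotic variance of a self-normalized estimator, and the optimal weight is $|Y-\theta|$ \cite{Hesterberg,Geweke,CS}. This weight involves $\theta$, which has led to two-stage and iterative schemes \cite{CS,GBK,BE}. Our production stage is a scheme of this type, and we claim no novelty for its form. Asymptotic optimality within a parametric family is proved in \cite{PD}, and finite-sample bounds for a fixed proposal appear in \cite{BS}.

Treating the native law as unknown follows the biased-sampling view of Monte Carlo \cite{GVW,Kong}. Tan \cite{Tan} incorporates controls into that view, for given sampling distributions. We optimize over all adaptive choices of those distributions. Our local lower bounds use standard information inequalities, and Armstrong \cite{Armstrong} proves bounds in a similar spirit for adaptive experiments.

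With native draws, sub-Gaussian error at the scale of the standard deviation is attainable with the sharp constant \cite{Catoni,LV}. A finite mean alone permits no useful confidence interval \cite{Bahadur}. Our result shows that reweighting replaces the standard deviation by $\Delta$ and removes this obstruction. Doubly logarithmic costs that arise from a noisy binary search over scales are known in the conditional sampling model; see \cite{AFL}.

Our coefficient update draws on randomized linear algebra. Sampling by Lewis weights solves $L^1$ regression from nearly linearly many responses \cite{Talagrand,CP,CD,PPP}. Those methods compute the weights from a known design matrix, which corresponds to knowing the law of $g$. Volume sampling from an unknown law is studied in \cite{DWH}, at a cost that grows with a condition number. We use the sequential initialization of \cite{DV}, the exchange walk analyzed in \cite{ALOV,CGM}, and a damped form of the Lewis iteration of \cite{CP}. The main new ingredient is Lemma~\ref{lem:merge}, which allows that iteration to run although the relative scales of the functions involved cannot be learned. We know of no earlier result that learns the joint design at a cost independent of the distribution.

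\section{CVLR and the Absolute-Deviation Limit}\label{sec:limit}

Throughout, $D=d+2$ and
\[
\mG=\operatorname{span}\{\tg_1,\dots,\tg_d\},\qquad \mV=\mG+\R1,\qquad \mW=\mV+\R Y .
\]
Thus $\Delta$ is the least norm of a mean-zero element of $Y+\mV$. Let $R^\star$ be an element that attains it. Constants in $O(\cdot)$ are universal, $|\cdot|$ denotes the Euclidean norm, and $0/0=0$.

\subsection{The Limit versus Pure CV and Pure LR}

Let $\sigma_{\rm cv}^2=\inf_\beta\var(R_\beta)$ be the pure-CV variance. The pure-LR limit is the value of $\Delta^2$ without controls, namely $\|Y-\theta\|^2$. By Cauchy--Schwarz,
\[
\Delta^2\le\min\{\sigma_{\rm cv}^2,\ \|Y-\theta\|^2\}\le\var(Y).
\]
If $(Y,g)$ is jointly normal, then every $R_\beta$ is normal and $\Delta^2=(2/\pi)\sigma_{\rm cv}^2$. A large gain over pure CV requires a residual whose mean absolute deviation is far below its standard deviation, as in the stylized example.

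Proposals with known normalizing constants fit the same framework, because a known value of $\E_0s$ makes $s$ one more control. Suppose that $r=dQ/dP_0>0$ belongs to $\mV$. Then $R_\beta-\theta r$ is a mean-zero element of $Y+\mV$, so the variance of (CVLR) satisfies
\[
\E_0\big[(R_\beta-\theta r)^2/r\big]\ \ge\ \|R_\beta-\theta r\|^2\ \ge\ \Delta^2 .
\]
Hence, when the density ratios of a finite family of proposals lie in $\mV$, the limit $\Delta^2$ is no larger than the variance of any CVLR estimator based on any mixture of them.

\subsection{Optimality}

\begin{theorem}[Lower bounds for all adaptive procedures]\label{thm:lower}
Through every $P_0\in\mP$ passes a path $(P_t)_{|t|\le1/2}$ in $\mP$, with means $\theta_t$, on which $dP_t/dP_0=1+O(|t|)$ and $\Delta(P_t)/\Delta=1+O(|t|)$, and for which the following holds. If $\hat\theta$ is the output of a procedure that uses at most $n$ draws, and $0<\tau\le1/2$, then
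\begin{enumerate}
\item[(a)] $\displaystyle\sup_{|t|\le\tau}\E_{P_t}\min\{(\hat\theta-\theta_t)^2,\,9\tau^2\Delta^2\}\ge\frac{\Delta^2}{n(1-\tau^2)^{-2}+\pi^2\tau^{-2}}$;
\item[(b)] with $a=\operatorname{artanh}\tau$,
\[
\max_{t=\pm\tau}\ {\Pr}_{P_t}\Big(|\hat\theta-\theta_t|\ge\frac{\tau\Delta}{1+\tau}\Big)\ge\frac14\exp\Big(-\frac{na^2}2-2a\sqrt n\Big).
\]
\end{enumerate}
Suppose further that $\X=\R^{1+d}$ with coordinates $(Y,g)$. Then
\begin{enumerate}
\item[(c)] if $n\le d$, then for each $L>0$ there is a law in $\mP$ with $\Delta=1$ and $\Pr(|\hat\theta-\theta|\le L\Delta)\le1/10$;
\item[(d)] if $\Pr(|\hat\theta-\theta|\le\Delta/4)\ge1/2$ for every law in $\mP$ with $4^{-k}\le\Delta\le1$, where $k$ is a positive integer, then $n\ge\log_2k-1$.
\end{enumerate}
\end{theorem}

Take $\tau=x/\sqrt n$, let $n\to\infty$, and then let $x\to\infty$. Part (a) gives the variance constant $\Delta^2$, and part (b) gives the exponent $x^2/2$ in \eqref{eq:headline}.

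\begin{proof}
We may assume that exactly $n$ draws are used. The number $\Delta$ is the $L^1$ distance from $Y-\theta$ to $\mG$. By Hahn--Banach there is a function $u$ with
\[
|u|\le1,\qquad \E_0[u\tg]=0,\qquad \E_0[u(Y-\theta)]=\Delta .
\]
Put $\bar u=\E_0u$ and $dP_t/dP_0=(1+tu)/(1+t\bar u)$. Then $P_t\in\mP$ and $\theta_t=\theta+t\Delta/(1+t\bar u)$. If two laws in $\mP$ have density ratio in $[1/K,K]$, recentering the optimal residual of either law shows that their values of $\Delta$ differ by a factor of at most $2K-1$. This proves the assertions about the path.

(a) Under $P_t$, a draw with weight $s$ has density proportional to $1+tu$ with respect to $Q_s$. Its score is $u/(1+tu)$ minus the conditional mean of that quantity. The score ranges over an interval of length at most $2/(1-t^2)$, so its variance is at most $(1-t^2)^{-2}$ for every $s$. Successive scores are martingale differences. The whole run therefore has Fisher information at most $n(1-\tau^2)^{-2}$ for $|t|\le\tau$.

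The van Trees inequality \cite{GL} bounds the Bayes risk below by the squared prior mean of $d\theta_t/dt$, divided by the sum of the mean Fisher information and the information of the prior. The prior $\tau^{-1}\cos^2(\pi t/2\tau)$ on $[-\tau,\tau]$ has information $\pi^2/\tau^2$. By Jensen's inequality, $d\theta_t/dt=\Delta(1+t\bar u)^{-2}$ has prior mean at least $\Delta$. Apply the inequality to the projection of $\hat\theta$ onto $[\theta_{-\tau},\theta_\tau]$, an interval of length at most $3\tau\Delta$.

(b) Suppose that $\Pr_{P_0}(\hat\theta\le\theta)\ge1/2$; the other case is symmetric, with $-\tau$ in place of $\tau$. The function $\psi=\log(1+\tau u)$ ranges over an interval of length at most $2a$. A draw with weight $s$ adds $\log\int e^\psi dQ_s-\psi(X)$ to the log-likelihood ratio of $P_0$ against $P_\tau$. Under $P_0$, this increment has conditional variance at most $a^2$, and by Hoeffding's lemma it has conditional mean at most $a^2/2$. By Chebyshev's inequality, the total exceeds $na^2/2+2a\sqrt n$ with probability at most $1/4$. Changing measure gives
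\[
{\Pr}_{P_\tau}(\hat\theta\le\theta)\ge\tfrac14\exp(-na^2/2-2a\sqrt n).
\]
Finally, $\theta_\tau-\theta\ge\tau\Delta/(1+\tau)$.

(c) Let $J$ be uniform on $\{0,\dots,d\}$, and let $\xi$ be an independent random sign. Put $\tg_j=\mathbf 1\{J=j\}-1/(d+1)$ and $Y=y_J+\xi$. Then $\Delta=1$, and $\theta$ is the average of the $y_j$. Choose the $y_j$ independently and uniformly from $[0,M]$. Fix the auxiliary randomness and one of the $(2d+2)^n$ possible sequences of values of $(J,\xi)$. The corresponding output does not depend on some $y_j$, so it lies within $L$ of $\theta$ with probability at most $2L(d+1)/M$. Sum over the sequences and take $M$ large.

(d) Let $Y$ be Bernoulli with parameter $p\in\{4^{-1},\dots,4^{-k}\}$, and let $\tg$ be an independent standard normal vector. Then $\Delta=2p(1-p)$, and the $k$ intervals $[p-\Delta/4,p+\Delta/4]$ are disjoint. Given the weight and the value of $Y$, the law of $g$ in a draw does not depend on $p$. The run is thus a function of $n$ bits and of randomness whose law does not depend on $p$. For each value of that randomness there are at most $2^n$ possible outputs. The $k$ success probabilities therefore sum to at most $2^n$.
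\end{proof}

\section{An Optimal CVLR Algorithm}\label{sec:alg}

The algorithm, which we call LAD-CVLR, first learns $\beta$ and then learns a weight for the production run. Both updates use the comparison routine below. We take $\eta,\delta\in(0,1/2)$. A failure probability $O(\delta)$ suffices in each proof, since $\delta$ can be divided by a constant.

\begin{lemma}[Comparing normalizing constants]\label{lem:compare}
Let $f,f'$ be weights, and let $\rho=\log(\E_0f/\E_0f')$. There is a routine that, with probability at least $1-\delta$, returns $\rho$ to within $1/10$ after $O(\log(2+|\rho|)+\log(1/\delta))$ draws.
\end{lemma}

\begin{proof}
For $z\in\R$, draw $X$ with weight $f+e^zf'$, and flip a coin with heads probability $f(X)/(f+e^zf')(X)$. The overall log-odds of heads is $\rho-z$. For $L\ge4$, an \emph{$L$-test at $z$} guesses the sign of $\rho-z$ from the majority of $k$ such coins, where $k$ is the least odd integer with $k\ge1+4L^{-1}\log(1/\delta)$. Say that the test fails if it guesses wrongly although $|\rho-z|\ge L$. By the Chernoff bound, this has probability at most $\cosh(L/2)^{-k}\le e^{-kL/4}\le\delta e^{-L/4}$.

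For $L=4,8,16,\dots$, run $L$-tests at $-2L$ and $2L$ until they place $\rho$ between these points. If no test fails, this happens no later than the first $L\ge|\rho|$, and at that time $|\rho|<3L$. Double $L$ and set $z=0$, so that $|\rho-z|\le2L$. While $L\ge4$, run an $L$-test at $z$, move $z$ by $L/2$ in the indicated direction, and replace $L$ by $3L/4$. This preserves $|\rho-z|\le2L$. At the end $|\rho-z|\le8$, and $O(\log(1/\delta))$ further coins estimate $\rho-z$ to within $1/10$.

The values of $L$ form two geometric sequences of length $O(\log(2+|\rho|))$. Along them, $\sum1/L$ and $\sum e^{-L/4}$ are $O(1)$. This bounds both the cost and the failure probability.
\end{proof}

To compare \emph{with cap $\Lambda\ge2$} means to stop the routine after the number of draws allowed for $|\rho|=\Lambda$. This costs $O(\log(\Lambda/\delta))$ draws. With probability at least $1-\delta$, any estimate returned is accurate, and an estimate is returned if $|\rho|\le\Lambda$.

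\subsection{CV-side Update}

\paragraph{A starting basis.}
The first step removes all dependence on collinearity. It alternates between interpolating at the current points and drawing a new point in proportion to the absolute residual.

\begin{lemma}[Starting basis]\label{lem:basis}
From $O(D\log(D/\delta))$ draws one can compute a basis $f_1,\dots,f_D$ of $\mW$ with $f_1\in Y+\mV$, $f_2=1$ and $f_3,\dots,f_D\in\mG$. With probability at least $1-\delta$,
\[
\sum_i|a_i|\,\|f_i\|\le K_0\Big\|\sum_ia_if_i\Big\|\quad\text{for all }a\in\R^D,\qquad\text{where }K_0=O(D^3/\delta^2).
\]
\end{lemma}

\begin{proof}
Let the coordinates of $v:\X\to\R^m$ form a basis of a subspace $\mathcal U\subset\mW$. Define
\[
w(x_1,\dots,x_m)=Z^{-1}|\det(v(x_1),\dots,v(x_m))|,
\]
where $Z$ makes $\pi=w\,P_0^{\otimes m}$ a probability measure. We first show how to sample approximately from $\pi$.

\emph{Initialization.} For $j=1,\dots,m$, draw $X_j$ with weight equal to the distance from $v(\cdot)$ to the span of $v(X_1),\dots,v(X_{j-1})$. Let $Z_j$ be the integral of this weight. The product of the realized weights is the absolute determinant, so the resulting law has density $Z/\prod_jZ_j$ with respect to $\pi$. Let $e_1,\dots,e_m$ be the Gram--Schmidt orthonormalization of $v(X_1),\dots,v(X_m)$. Then $\|e_j^\top v\|\le Z_j$. Expanding the determinant in this basis gives $Z\le m!\prod_j\|e_j^\top v\|$. The density is therefore at most $m!$. Permute the points at random.

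\emph{Exchange steps.} In one step, redraw $X_m$ with weight $|\det(v(X_1),\dots,v(X_{m-1}),v(\cdot))|$, and then permute at random. A step preserves $\pi$, and hence preserves the bound $m!$ on the density. Let $\nu=f\pi$ be a symmetric law with $f\le m!$, and let a prime denote the marginal of the first $m-1$ points. We claim that
\begin{equation}\label{eq:contract}
\KL(\nu'\|\pi')\le(1-1/m)\,\KL(\nu\|\pi).
\end{equation}
This is trivial for $m=1$. For $m\ge2$ we use two published results. First, for vectors $v_1,\dots,v_M\in\R^m$, the polynomial $\sum_{|S|=m}|\det(v_i:i\in S)|\prod_{i\in S}z_i$ is the volume of $\sum_iz_i[0,v_i]$, and so is strongly log-concave \cite[Theorem~4.1]{BH}. Second, if a law on $m$-sets has a strongly log-concave generating polynomial, then deleting a uniformly chosen element contracts relative entropy with respect to that law by the factor $1-1/m$ \cite[Lemma~11]{CGM}.

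Apply these results to $M$ independent points from $P_0$. For an $(m-1)$-subset $T$, let $A_T$ and $B_T$ be the averages of $wf$ and $w$ over the $m$-subsets that contain $T$. With $\Psi(a,b)=a\log(a/b)$, the finite inequality reads
\[
\avg_T\Psi(A_T,B_T)\le\Big(1-\frac1m\Big)\avg_S(wf\log f)+\frac1m\Psi\big(\avg_S(wf),\avg_Sw\big).
\]
On the cone $0\le a\le m!\,b$, the function $\Psi$ is continuous, convex and bounded in absolute value by a multiple of $b$. Take expectations. By Jensen's inequality, conditionally on the points of $T$, the left side is at least $\KL(\nu'\|\pi')$. The first term on the right is $(1-1/m)\KL(\nu\|\pi)$. The last term tends to $\Psi(1,1)/m=0$ as $M\to\infty$, because both averages are U-statistics that converge to $1$ in $L^1$. This proves \eqref{eq:contract}.

By \eqref{eq:contract} and data processing, the divergence from $\pi$ after $k$ steps is at most $(1-1/m)^k\log m!$. By Pinsker's inequality, $O(m\log(2m/\delta))$ draws bring the law within $\delta$ of $\pi$ in total variation.

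\emph{Interpolation.} Let $\ell_1,\dots,\ell_m\in\mathcal U$ satisfy $\ell_i(X_j)=\mathbf 1\{i=j\}$. Under $\pi$, given the other points, $X_i$ has density $|h|/\|h\|$ for some $h\in\mathcal U$ that vanishes at those points. Moreover $\ell_i=h/h(X_i)$. Hence, for each integrable $F$,
\begin{equation}\label{eq:interp}
\E_\pi\sum_i|F(X_i)|\,\|\ell_i\|\le m\|F\| .
\end{equation}

First take $\mathcal U=\mV$, and let $f_1=Y-\sum_iY(X_i)\ell_i=R^\star-\sum_iR^\star(X_i)\ell_i$. By \eqref{eq:interp} and Markov's inequality, $\|f_1\|\le(1+D/\delta)\Delta$ with probability at least $1-2\delta$.

Next, if $d\ge1$, take $\mathcal U=\mG$, and let $f_3,\dots,f_D$ be the resulting functions $\ell_i$. Let $F$ be the sum of the absolute values of an Auerbach basis of $\mG$. Then $\|F\|=d$, and $|h|\le\|h\|F$ pointwise for all $h\in\mG$. By \eqref{eq:interp}, with probability at least $1-2\delta$, we have $\sum_i|h(X_i)|\,\|\ell_i\|\le(d^2/\delta)\|h\|$ for all $h\in\mG$.

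Finally, let $h=\sum_ia_if_i$. Every element of $Y+\mV$ has norm at least $\Delta/2$, because centering at most doubles the norm. Thus $|a_1|\,\|f_1\|=O(D/\delta)\|h\|$. The same bound follows for $|a_2|=|\E_0(h-a_1f_1)|$, and then for the norm of $\sum_{i\ge3}a_if_i$. The preceding paragraph completes the proof.
\end{proof}

\paragraph{Blocks.}
The norms $\|f_i\|$ remain unknown, and their ratios can be arbitrarily large. We keep track of relative scales only within blocks. A \emph{block system} is a partition of $\{f_1,\dots,f_D\}$ into blocks $B$, together with a \emph{frame} $\phi_B:\X\to\R^{d_B}$ for each block. The coordinates of $\phi_B$ form a basis of $\mW_B=\operatorname{span}B$. Define
\[
s_B=|\phi_B|,\qquad c_B=\frac{\E_0s_B}{d_B},\qquad \bar\phi_B=\frac{\phi_B}{c_B},\qquad w_B=|\bar\phi_B|,\qquad \Sigma_B=\E_0\frac{\bar\phi_B\bar\phi_B^\top}{w_B}.
\]
The procedure knows $\phi_B$ and $s_B$; the other quantities appear only in the analysis. Note that $\E_0w_B=d_B$. Let $\lambda_B$ be the least eigenvalue of $\Sigma_B$. For $h=a^\top\bar\phi_B$, put $[h]_B=|a|$. Then
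\begin{equation}\label{eq:point}
|h|\le[h]_B\,w_B\quad\text{pointwise},\qquad a^\top\Sigma_Ba=\E_0[h^2/w_B]\le|a|\,\|h\| .
\end{equation}
Each $h\in\mW$ splits uniquely as $\sum_Bh_B$ with $h_B\in\mW_B$, and we write $[h]=\sum_B[h_B]_B$.

For singleton blocks, Lemma~\ref{lem:basis} says that $[h]\le K_0\|h\|$. The next two operations will reduce $K_0$ to a universal constant. We use the matrix Chernoff bound \cite{Tropp} in the following form. An average of $N$ independent positive semidefinite $k\times k$ matrices, each with mean $I$ and norm at most $b$, has spectrum in $[1/2,2]$ except with probability at most $2ke^{-N/(8b)}$.

\begin{lemma}[Rescaling a block]\label{lem:rescale}
From $O(d_B\log(2d_B/\delta))$ draws one can compute a new frame for $B$ such that, with probability at least $1-\delta$,
\[
[h]_B^{\rm new}\le\tfrac16[h]_B+12\|h\|\quad\text{for all }h\in\mW_B,\qquad \lambda_B^{\rm new}\ge\min\{2\lambda_B,1/72\}.
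\]
\end{lemma}

\begin{proof}
Drop the subscript $B$, and put $k=d_B$ and $\epsilon=1/12$. The construction is invariant under scaling of $\phi$, so assume that $c=1$. Draw points with weight $s$, and let $\widehat\Sigma$ be the average of $k\phi\phi^\top/|\phi|^2$ over them. Each term has mean $\Sigma$ and norm $k$. Add $\epsilon^2I$ to each term and conjugate by $(\Sigma+\epsilon^2I)^{-1/2}$. The matrix Chernoff bound then gives, with probability at least $1-\delta$,
\[
\tfrac12(\Sigma+\epsilon^2I)\preceq\widehat\Sigma+\epsilon^2I\preceq2(\Sigma+\epsilon^2I).
\]
The new frame is $T\phi$, where $T=(\widehat\Sigma+\epsilon^2I)^{-1/2}$. By Cauchy--Schwarz,
\[
\E_0|T\phi|\le\big(k\operatorname{tr}(T\Sigma T)\big)^{1/2}\le\sqrt2\,k,
\]
so $c^{\rm new}\le\sqrt2$. For $h=a^\top\phi$, inequality \eqref{eq:point} now yields
\[
[h]^{\rm new}=c^{\rm new}|T^{-1}a|\le2\big(|a|\,\|h\|+\epsilon^2|a|^2\big)^{1/2}\le2\epsilon|a|+\|h\|/\epsilon .
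\]
Since $|T\phi|\le|\phi|/\epsilon$, we also have $\Sigma^{\rm new}\succeq(\epsilon/\sqrt2)\,T\Sigma T$. Hence
\[
\lambda^{\rm new}\ge\frac{\epsilon\lambda}{3(\lambda+\epsilon^2)}\ge\min\{2\lambda,1/72\}.\qedhere
\]
\end{proof}

Rescaling does nothing about cancellation between different blocks. The next lemma merges the blocks that can cancel one another and finds their relative scales. Such blocks must overlap, and a point in the overlap suggests the ratio of their scales.

\begin{lemma}[Merging blocks]\label{lem:merge}
Let $0<\zeta<1$. From $O(\zeta^{-1}D\log^2(D/\zeta\delta))$ draws one can compute a block system whose blocks $C$ are unions of the old blocks $B$. With probability at least $1-\delta$, for all $h\in\mW$ and all $C$,
\begin{align}
\sum_{C'}\|h_{C'}\|&\le\|h\|+\zeta\,[h],\label{eq:split}\\
[h_C]_C&\le e^{1/5}\sum_{B\subset C}[h_B]_B.\label{eq:frame}
\end{align}
In \eqref{eq:split}, the sum runs over the new blocks and $[h]$ refers to the old system.
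\end{lemma}

\begin{proof}
\emph{Step 1: links.} Put
\[
N=\lceil4\zeta^{-1}\log(D^2/\delta)\rceil,\qquad J=\lceil\log_2D\rceil,\qquad H=JND^2/\delta\ \ge\ 4D/\zeta .
\]
Take $J$ independent batches. Each batch contains $Nd_B$ draws with weight $s_B$, for every $B$. Let $r_{BB'}$ be the largest value of $s_{B'}/s_B$ at the points drawn with weight $s_B$. The unobserved number
\[
\bar r_{BB'}=r_{BB'}\,c_B/c_{B'}
\]
is the largest value of $w_{B'}/w_B$ at those points. At each point this ratio has mean at most $d_{B'}/d_B$. By Markov's inequality, with probability at least $1-\delta$, every $\bar r_{BB'}$ is at most $H$. Say that there is a \emph{link} from $B$ to $B'$ if $\bar r_{BB'}\ge1/H$.

\emph{Step 2: a partition that no link crosses.} We maintain clusters of old blocks, each marked open or closed. Initially they are open singletons. Each block carries a number $\hat c_B>0$, initially $1$. Within a cluster of $k$ blocks, the values $\log(c_B/\hat c_B)$ will differ by at most $(k-1)/10$.

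Pick an open cluster $C$. For each block $B$ outside it, put
\[
t_B=\max_{B'\subset C}r_{BB'}/\hat c_{B'} .
\]
If no $t_B$ is positive, close $C$. Otherwise draw $X$ with weight $\sum_Bt_Bs_B$, and select $B$ with probability proportional to $t_Bs_B(X)$. Let $B'$ attain the maximum that defines $t_B$. Compare the weights $r_{BB'}s_B/d_B$ and $s_{B'}/d_{B'}$, with failure probability $\delta/D$ and cap
\[
\Lambda=D+\log(D^3H/\delta).
\]
The ratio of their integrals is $\bar r_{BB'}$. If no estimate is returned, close $C$. Otherwise we know $\log(c_B/c_{B'})$ to within $1/10$. In that case, multiply the numbers $\hat c$ in $C$ by a common factor so that $\hat c_B/\hat c_{B'}$ matches the estimate. Then unite $C$ with the cluster of $B$, and mark the union open. This preserves the stated bound within clusters.

There are fewer than $D$ unions and fewer than $2D$ closings, so all clusters are closed after at most $3D$ iterations. We check that a cluster with an incoming link is not closed. The selected block has law proportional to $t_Bc_Bd_B$. Except with probability $\delta/D$, its value of $t_Bc_B$ is therefore at least $\delta/D^3$ times the largest such value. Now
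\[
t_Bc_B=\max_{B'\subset C}\bar r_{BB'}\,c_{B'}/\hat c_{B'},
\]
and the factors $c_{B'}/\hat c_{B'}$ agree to within a factor $e^D$. If some link enters $C$, the selected pair thus has $\bar r_{BB'}\ge\delta e^{-D}/(D^3H)=e^{-\Lambda}$. Also $\bar r_{BB'}\le H\le e^\Lambda$, so an estimate is returned. Consequently, with probability $1-O(\delta)$, no link joins two different final clusters. These clusters are the new blocks.

\emph{Step 3: the new frames.} In each final cluster, compare every weight $s_B/(d_B\hat c_B)$ with that of one fixed member, using cap $D$ and failure probability $\delta/D$. Correct the $\hat c_B$ accordingly. The numbers $\mu_B=c_B/\hat c_B$ then agree to within a factor $e^{1/5}$ on the cluster. Let $\phi_C$ be the concatenation of the vectors $\phi_B/\hat c_B=\mu_B\bar\phi_B$. Since $|\phi_C|\le\sum_B\mu_Bw_B$, we have $c_C\le\max_B\mu_B$. Passing from $\bar\phi_B$ to $\bar\phi_C$ multiplies the coefficients of $h_B$ by $c_C/\mu_B\le e^{1/5}$. This proves \eqref{eq:frame}. The three steps use the stated number of draws.

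\emph{Step 4: proof of \eqref{eq:split}.} The following process is used only in the analysis. Start with each old block as an \emph{active group}. For an active group $\Gamma$, put $w_\Gamma=\sum_{B\subset\Gamma}w_B$ and
\[
U_\Gamma=\{x:\ w_{B'}(x)\ge w_\Gamma(x)/H\text{ for some block $B'$ in another active group}\}.
\]
While some active group satisfies $\E_0[w_\Gamma\mathbf 1_{U_\Gamma}]\le\zeta/4$, retire one such group and recompute the sets $U_\Gamma$ of the others.

If active groups remain, reveal the next batch. For a given active $\Gamma$, the points drawn for its blocks all miss $U_\Gamma$ with conditional probability at most
\[
\exp\big(-N\,\E_0[w_\Gamma\mathbf 1_{U_\Gamma}]\big)\le\delta/D^2 .
\]
A point in $U_\Gamma$ gives a link from $\Gamma$ to another active group. Join the active groups along these links, which at least halves their number, and repeat. A lone active group retires at once. Hence, with probability at least $1-\delta$, all groups retire within the $J$ batches.

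Let $\Gamma_1,\Gamma_2,\dots$ be the groups in order of retirement, and let $U_j$ be the set $U_{\Gamma_j}$ at the time of retirement. For $h\in\mW$, put $h_j=\sum_{B\subset\Gamma_j}h_B$ and $h_{>j}=\sum_{i>j}h_i$. By \eqref{eq:point}, $|h_j|\le[h_j]w_{\Gamma_j}$ everywhere. All blocks of later groups were active when $\Gamma_j$ retired, so $|h_{>j}|\le[h]w_{\Gamma_j}/H$ outside $U_j$. Therefore
\[
\E_0\min\{|h_j|,|h_{>j}|\}\le\frac\zeta4[h_j]+\frac{\E_0w_{\Gamma_j}}H[h].
\]
Apply $|a+b|\ge|a|+|b|-2\min\{|a|,|b|\}$ to $h_j+h_{>j}$ and sum over $j$. This gives
\[
\|h\|\ge\sum_j\|h_j\|-2\Big(\frac\zeta4+\frac DH\Big)[h]\ge\sum_j\|h_j\|-\zeta[h].
\]
Each $\Gamma_j$ is connected by links, so it lies within one new block. Hence $\sum_C\|h_C\|\le\sum_j\|h_j\|$, and \eqref{eq:split} follows.
\end{proof}

\paragraph{Fitting the coefficients.}
Once $\lambda_B$ is bounded below, a small sample represents all of $\mW_B$. This is a version of the embedding theorem of \cite{Talagrand,CP}. We include a proof because we need general laws and signed integrals.

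\begin{lemma}[Uniform approximation]\label{lem:embed}
Suppose that $\lambda_B\ge1/72$, and put $k=d_B$. Draw $X_1,\dots,X_N$ with weight $s_B$, and define
\[
\hE f=\frac kN\sum_j\frac{f(X_j)}{w_B(X_j)} .
\]
For some $N=O(\eta^{-2}k\log(k/\eta\delta))$, with probability at least $1-\delta$, every $h\in\mW_B$ satisfies
\[
\big|\hE|h|-\|h\|\big|\le\eta\|h\|,\qquad|\hE h-\E_0h|\le\eta\|h\| .
\]
\end{lemma}

\begin{proof}
Let $Z$ be the supremum of $|\hE h^+-\E_0h^+|$ over $h=a^\top\bar\phi_B$ with $\|h\|\le1$. It suffices to show that $Z\le\eta/2$. By \eqref{eq:point}, these functions have $|a|\le72$. Put $u_j=\phi_B(X_j)/s_B(X_j)$, so that $\hE h^+$ is the average of $k(a^\top u_j)^+$. These terms have mean $\E_0h^+$, values in $[0,72k]$ and variance at most $72k$. With independent random signs $\sigma_j$, symmetrization and contraction \cite[Theorem~4.12]{LT} give
\[
\E Z\le4\,\E\sup_a\Big|\frac kN\sum_j\sigma_j\,a^\top u_j\Big| .
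\]
Let $\widehat\Sigma=(k/N)\sum_ju_ju_j^\top$. By the matrix Chernoff bound, $\widehat\Sigma\succeq I/144$ except with probability at most $q=2ke^{-N/(576k)}$. When this holds, write $a=(k/N)\sum_i(a^\top u_i)\widehat\Sigma^{-1}u_i$. Since $(k/N)\sum_i|a^\top u_i|=\hE|h|\le1+2Z$, the supremum is at most
\[
(1+2Z)\max_{i\le N}\Big|\frac kN\sum_j\sigma_j\,u_j^\top\widehat\Sigma^{-1}u_i\Big| .
\]
The squared coefficients of the $i$th signed sum add to $(k/N)u_i^\top\widehat\Sigma^{-1}u_i\le144k/N$. The sub-Gaussian maximal inequality gives
\[
\E Z\le4(1+2\E Z)\sqrt{288k\log(2N)/N}+288kq .
\]
Thus $\E Z\le\eta/8$ for suitable $N$ of the stated order. Talagrand's concentration inequality \cite{Bousquet}, with the above bounds on range and variance, gives
\[
Z\le2\E Z+O\Big(\sqrt{k\log(1/\delta)/N}+k\log(1/\delta)/N\Big)\le\eta/2
\]
with probability at least $1-\delta$.
\end{proof}

\begin{theorem}[Distribution-free learning of the coefficients]\label{thm:design}
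There is a procedure that uses $O(\eta^{-2}D\log^3(D/\eta\delta))$ draws and returns $\hat\beta$ such that, for every $P_0\in\mP$,
\[
\Pr\big(\|R_{\hat\beta}-\theta\|\le(1+\eta)\Delta\big)\ge1-\delta .
\]
\end{theorem}

\begin{proof}
It suffices to obtain the factor $1+O(\eta)$ for $\eta\le1/8$. We make $O(D\log(D/\delta))$ calls to Lemmas~\ref{lem:basis}--\ref{lem:embed}, each with fresh draws and failure probability $(\delta/D)^2$. Assume that all of them succeed.

Start from Lemma~\ref{lem:basis} with singleton blocks, so that $[h]\le K_0\|h\|$. In one \emph{round}, merge with $\zeta=1/48$ and then rescale every block. By Lemmas~\ref{lem:rescale} and~\ref{lem:merge},
\[
[h]^{\rm new}\le\frac{e^{1/5}}6[h]+12\Big(\|h\|+\frac{[h]}{48}\Big)\le\frac12[h]+12\|h\| .
\]
After $\lceil\log_2K_0\rceil=O(\log(D/\delta))$ rounds, we have $[h]\le25\|h\|$ for all $h\in\mW$. Merge once more, with $\zeta=\eta/25$. The resulting blocks satisfy
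\begin{equation}\label{eq:direct}
\sum_{C'}\|h_{C'}\|\le(1+\eta)\|h\|\qquad\text{for all }h\in\mW .
\end{equation}

Keep only the block $C$ that contains $f_1$. By \eqref{eq:frame}, $[h]_C\le31\|h\|$ on $\mW_C$. Since $\E_0[h^2/w_C]\ge\|h\|^2/d_C$, it follows that $\lambda_C\ge1/(961D)$. After $O(\log D)$ further rescalings, $\lambda_C\ge1/72$. Apply Lemma~\ref{lem:embed} to $C$, and let $\hat h$ minimize
\[
F(h)=\begin{cases}\hE\,\big|h-\hE h/\hE1\big|,&\text{if }f_2=1\text{ belongs to }C,\\[3pt]
\hE|h|+|\hE h|,&\text{otherwise},\end{cases}
\]
over $\mW_C\cap(Y+\mV)$. This is a linear program. The unknown constant $c_C$ only multiplies $F$, so the minimizer can be computed.

We claim that, in both cases,
\begin{equation}\label{eq:sandwich}
(1-4\eta)\|h-\E_0h\|\le F(h)\le(1+4\eta)\big(\|h\|+|\E_0h|\big)\qquad\text{for all }h\in\mW_C .
\end{equation}
Put $h^\circ=h-\E_0h$, and note that $\|h^\circ\|\le\|h\|+|\E_0h|$. In the second case, \eqref{eq:sandwich} is then immediate from Lemma~\ref{lem:embed}. In the first case, $h^\circ\in\mW_C$ and $F(h)=\hE|h^\circ-\mu|$, where $\mu=\hE h^\circ/\hE1$ satisfies $|\mu|\le2\eta\|h^\circ\|$. Thus $F(h)$ is within $4\eta\|h^\circ\|$ of $\|h^\circ\|$, which proves the claim.

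All other blocks lie in $\mV$, so the component $R^\star_C$ is feasible. Because $\E_0R^\star=0$, we have $|\E_0R_C^\star|\le\sum_{C'\ne C}\|R^\star_{C'}\|$. By \eqref{eq:direct},
\[
\|R_C^\star\|+|\E_0R_C^\star|\le(1+\eta)\Delta .
\]
Since $F(\hat h)\le F(R_C^\star)$, inequality \eqref{eq:sandwich} gives $\|\hat h-\E_0\hat h\|\le(1+O(\eta))\Delta$. Write $\hat h$ as $R_{\hat\beta}$ plus a constant. Then $\hat h-\E_0\hat h=R_{\hat\beta}-\theta$. Adding the costs of the lemmas gives the stated number of draws.
\end{proof}

\subsection{LR-side Update}

Fix $R=R_{\hat\beta}$, which has mean $\theta$. For a center $t\in\R$ and a margin $r>0$, take $N$ draws with weight $s=|R-t|+r$. Form the self-normalized estimator and the harmonic mean of the weights:
\begin{equation}\label{eq:sn}
\hat\theta=\frac{\sum_jR(X_j)/s(X_j)}{\sum_j1/s(X_j)},\qquad \widehat S=\frac N{\sum_j1/s(X_j)} .
\end{equation}

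\begin{lemma}[Production run]\label{lem:prod}
Suppose that $|t-\theta|\le r$, and let $S=\E_0s$. For $x>0$ and $0<\epsilon<1$,
\[
\Pr\big(|\hat\theta-\theta|>x\widehat S/\sqrt N\big)\le2e^{-x^2/2},\qquad
\Pr\big(|S/\widehat S-1|>\epsilon\big)\le2e^{-N\epsilon^2r/(3S)} .
\]
\end{lemma}

\begin{proof}
The quantity $(\hat\theta-\theta)/\widehat S$ is the sample average of $(R-\theta)/s$. Under $Q_s$, this function has mean zero and values in $[-1,1]$, so Hoeffding's inequality applies. Likewise, $r/\widehat S$ is the sample average of $r/s\in[0,1]$, which has mean $r/S$. The multiplicative Chernoff bound gives the second inequality.
\end{proof}

\subsection{Implementation}

It remains to find a valid center and a small margin. The algorithm takes an arbitrary guess $\Delta_0>0$ for the scale of $\Delta$, such as $\Delta_0=1$.

\begin{tcolorbox}[colback=white,colframe=black,boxrule=0.6pt,arc=0pt,colbacktitle=white,coltitle=black,fonttitle=\bfseries,title={LAD-CVLR}]
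\begin{enumerate}
\item Compute $\hat\beta$ by Theorem~\ref{thm:design}, and put $R=R_{\hat\beta}$.
\item Let $t_0$ be the median of $R$ over $O(\log(1/\delta))$ native draws.
\item Compare the weights $|R-t_0|$ and $\Delta_0$ by Lemma~\ref{lem:compare}. Let $b$ be the resulting estimate of $\|R-t_0\|$.
\item Apply \eqref{eq:sn} with center $t_0$, margin $2b$ and $O(\eta^{-2}\log(1/\delta))$ draws. Call the estimate $t$.
\item Apply \eqref{eq:sn} with center $t$, margin $\eta b$ and $N=n-\lfloor\eta n\rfloor$ draws. Return $\hat\theta$ and $\widehat\Delta=\widehat S\sqrt{n/N}$.
\end{enumerate}
If the pilot (Steps 1--4) does not finish within $\lfloor\eta n\rfloor$ draws, return $\hat\theta=0$ and $\widehat\Delta=\infty$.
\end{tcolorbox}

\begin{theorem}[Optimality of LAD-CVLR]\label{thm:main}
There are universal constants $C_0$ and $C_1$ for which LAD-CVLR, run with parameters $\eta/C_0$ and $\delta/C_0$, uses at most $n$ draws and has the following properties for every $P_0\in\mP$.
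\begin{enumerate}
\item[(a)] For every $n\ge1$ and every $x>0$,
\[
\Pr\big(|\hat\theta-\theta|>x\widehat\Delta/\sqrt n\big)\le2e^{-x^2/2}+\delta .
\]
\item[(b)] We have $\Pr\big(\widehat\Delta>(1+\eta)\Delta\big)\le\delta$ whenever
\[
n\ge C_1\Big(\frac D{\eta^3}\log^3\frac D{\eta\delta}+\frac1\eta\log\Big(2+\Big|\log\frac\Delta{\Delta_0}\Big|\Big)\Big).
\]
\item[(c)] If $\eta=n^{-1/4}$ and $\delta=1/n$, then, as $n\to\infty$, $\widehat\Delta\to\Delta$ in probability and
\[
\sqrt n\,(\hat\theta-\theta)\Rightarrow\mathcal N(0,\Delta^2).
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b), with $\delta$ halved, give \eqref{eq:headline}.

\begin{proof}
In this proof, $\eta$ and $\delta$ denote the parameters with which the algorithm is run. It suffices to obtain $O(\eta)$ and $O(\delta)$ in the conclusions. Consider the pilot without its budget limit, and put $\Delta_R=\|R-\theta\|$. With probability $1-O(\delta)$, all of the following hold.

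By Theorem~\ref{thm:design}, $\Delta\le\Delta_R\le(1+\eta)\Delta$. A native draw of $R$ lies within $4\Delta_R$ of $\theta$ with probability at least $3/4$, so $|t_0-\theta|\le4\Delta_R$. Hence $\Delta_R/2\le\|R-t_0\|\le5\Delta_R$, and Lemma~\ref{lem:compare} gives
\[
\Delta_R/3\le b\le6\Delta_R,\qquad|t_0-\theta|\le\|R-t_0\|\le2b .
\]
Lemma~\ref{lem:prod} therefore applies in Step 4, with $S\le4b$. It yields $\widehat S\le8b$ and $|t-\theta|\le\eta b$. The pilot has used
\[
O\big(\eta^{-2}D\log^3(D/\eta\delta)+\log(2+|\log(\Delta/\Delta_0)|)\big)
\]
draws. Condition on a pilot with these properties.

(a) Either $\widehat\Delta=\infty$, or the first inequality of Lemma~\ref{lem:prod} applies in Step 5.

(b) For large $C_1$, the pilot finishes in time. In Step 5,
\[
\Delta_R\le S\le\Delta_R+2\eta b\le(1+12\eta)\Delta_R,\qquad r/S\ge\eta/4 .
\]
By Lemma~\ref{lem:prod}, $|S/\widehat S-1|\le\eta$ except with probability at most $2e^{-N\eta^3/12}\le\delta$. In that case $|\widehat\Delta/\Delta-1|=O(\eta)$.

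(c) The condition in (b) holds for all large $n$, so the preceding estimate gives $\widehat\Delta\to\Delta$. Fix $x\in\R$, and put $\epsilon=x\Delta/\sqrt n$. Then $\hat\theta\le\theta+\epsilon$ if and only if $\sum_j\xi_j\le0$, where
\[
\xi_j=\frac{R(X_j)-\theta-\epsilon}{s(X_j)} .
\]
Uniformly over the pilots on which we have conditioned,
\[
|\xi_j|\le1+\frac{|\epsilon|}r=1+o(1),\qquad
\E|\xi_j|=\frac{\|R-\theta-\epsilon\|}S\to1,\qquad
\sqrt N\,\E\xi_j=-\frac{\sqrt N\epsilon}S\to-x .
\]
Thus $\var(\xi_j)\to1$. By the Berry--Esseen theorem, $\Pr(\sum_j\xi_j\le0)$ tends to the standard normal distribution function at $x$.
\end{proof}

\begin{remark}[Removing the guess]
If $Y$ has finite variance, two draws can supply $\Delta_0$. Let $y$ be a native observation of $Y$, draw $X$ with weight $|Y-y|$, and put $\Delta_0=|Y(X)-y|$. Since $\|Y-y\|\ge\Delta/2$, we have $\Pr(\Delta_0<\delta\Delta/2)\le\delta$ and $\E\Delta_0\le4\var(Y)/\Delta$. Let $\kappa=\var(Y)/\Delta^2$ be the optimal variance-reduction factor. With probability at least $1-2\delta$, we then have $\delta/2\le\Delta_0/\Delta\le4\kappa/\delta$. For fixed $\eta$ and $\delta$, a design that reduces variance by nearly the factor $\kappa$ is thus learned from $O(D\log^3D+\log\log(3\kappa))$ draws.
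\end{remark}

\begin{remark}[Scope]
As in \cite[\S5.1]{HP}, we count draws and ignore the work needed to generate them. That work can be large, particularly under rejection sampling. Charging extra for it leaves the lower bounds intact, provided that each proposal whose value is used counts as a draw. The upper bounds assume exact draws and exact arithmetic. Coupled draws, and knowledge of $P_0$ beyond the control means, lie outside the model. The estimator \eqref{eq:sn} is not unbiased in general. We have not optimized the universal constants, and we do not claim that the factor $\log^3$ or the powers of $\eta$ are best possible.
\end{remark}

\section{Illustration}\label{sec:ill}

\subsection{Rare events and separate normalization}

Let $Y=\mathbf 1_A$ with $P_0(A)=p\le1/8$, and use no controls. The estimator of \cite[\S5.1]{HP} spends $m$ native draws on estimating $\E_0s$ and $N$ draws from $Q_s$ on production, where $m+N\le n$. Put $r=dQ_s/dP_0>0$ and $q=Q_s(A)$. The estimator is a product of two independent averages, so its variance is at least
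\[
\frac{p^2\,\E_0(r-1)^2}m+\frac{\E_0[\mathbf 1_A/r]-p^2}N\ \ge\ \frac{p^2}n\Big(\frac{(q-p)^2}p+\frac1q-1\Big),
\]
where the inequality uses Cauchy--Schwarz on $A$. If $q\le p^{1/3}$, then $1/q-1\ge p^{-1/3}-1$. Otherwise, $(q-p)^2/p\ge p^{-1/3}-2p^{1/3}\ge p^{-1/3}-1$. For every weight, the relative variance is therefore at least $(p^{-1/3}-1)/n$.

In contrast, LAD-CVLR has asymptotic relative variance $4(1-p)^2/n$. For fixed $\eta$ and $\delta$, the bound \eqref{eq:headline} holds as soon as $n$ is of order $\log\log(1/p)$.

\subsection{The M/M/1 exceedance probabilities}

The queueing experiment of \cite{HP} estimates the probability $p$ that the twentieth customer's wait exceeds a threshold. Without controls, the optimal variance-reduction factor is $p(1-p)/\Delta^2=1/(4p(1-p))$. With controls it is at least as large. Table~\ref{tab:mm1} compares this limit with the factors reported there.

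\begin{table}[ht]
\centering
\caption{Variance-reduction factors relative to crude Monte Carlo. The first two rows are taken from \cite{HP}, for $n=100{,}000$. The last row is the asymptotic value at the nominal $p$; it is not a simulation result.}
\label{tab:mm1}
\smallskip
\begin{tabular}{lrrrrrr}
\toprule
$p$ & 0.5 & 0.2 & 0.1 & 0.05 & 0.01 & 0.001\\
\midrule
Pure LR, reported & 0.90 & 1.23 & 1.74 & 2.52 & 4.15 & 3.15\\
AU-CVLR, reported & 1.47 & 1.64 & 1.93 & 2.61 & 4.14 & 4.41\\
Optimal limit without controls & 1.00 & 1.56 & 2.78 & 5.26 & 25.3 & 250\\
\bottomrule
\end{tabular}
\end{table}

At central thresholds, the small gains from pure LR reflect a limit that applies to every procedure in the model. In the tail, the reported gains are far below the limit, and Theorem~\ref{thm:main} shows that the limit can be reached as the budget grows.

\end{document}
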